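\documentclass[sigconf,nonacm]{acmart}

\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\Dfn}[1]{\textbf{\emph{#1}}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}
\title{A Short Proof of the Administration Cost Bound for
  Domain-Based Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  This paper gives a short proof of Zhang and Fong's theorem on the
  cost of policy administration. With $k$ access rights, $n$ entities
  and $m$ protection domains, an administrator can maintain a smallest
  correct domain-based policy with at most $k+(n-1)(m-1)$
  deliberations and at most $k(2n-m+1)(m-1)$ errors along the way. The
  original argument maintains a decision tree and verifies eight loop
  invariants. We observe that nothing has to be maintained except
  knowledge of the current access control matrix. Each new entity is
  placed by eliminating candidate domains, and the placement is right
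  unless the number of domains grows. The proof is self-contained and
  uses one elementary lemma. We also show that the original tree
  revision procedure misses a case, so that it fails on an example
  with three entities. Once that case is added, the original learner
  is an instance of ours and inherits its guarantees.
\end{abstract}

\maketitle

\section{Introduction}

An access control policy has to keep up with the organization it
protects. Whenever a user or a device is added, somebody must decide
what the newcomer may do and what may be done to it. With $k$ access
rights and $n$ entities, making these decisions one by one takes
$kn^2$ deliberations. \Dfn{Protection domains}, which group entities
that behave alike, ought to save most of this work.

Zhang and Fong \cite{ZF} made the saving precise by treating the
administrator as an active learner, who pays for each deliberation and
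is told the errors of each policy she releases. Their main theorem
\cite[Theorems 5.6--5.8]{ZF} supplies a strategy with three
guarantees, where $m$ is the number of domains that the first $n$
entities require.
\begin{itemize}
\item The strategy is \emph{successful}: it reaches a correct and
  irredundant policy after every arrival.
\item It deliberates at most $k+(n-1)(m-1)$ times.
\item It commits at most $k(2n+1)(m-1)$ errors. (Their calculation
  gives the sharper figure $k(2n-m+1)(m-1)$.)
\end{itemize}
Their strategy, the Conservative Learner, classifies newcomers with a
decision tree, and patches the tree after each mistake. Its analysis
takes two propositions on the evolution of equivalence classes, five
invariants for the patching loop, three for the main loop, and the
theory of digraph summaries from \cite{DBPM}.

Most of that argument serves to keep the tree, the domains and the
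policy consistent with one another, and this can be avoided. A policy
and its list of errors together determine the access control matrix,
so the learner may simply recompute the domains in every round. To
place a newcomer, she repeatedly asks any question on which the
remaining candidate domains disagree. The contributions of this paper
are the following.
\begin{enumerate}
\item We prove all three guarantees, with the sharper error bound, in
  the unchanged model. The complete argument is Lemma
  \ref{lem:summary} and the three short proofs in \S
  \ref{sec:elimination}. It relies on no outside result.
\item We show that the Conservative Learner, exactly as printed in
  \cite{ZF}, is not successful. We add the missing case to its revision
  procedure and deduce all three guarantees for it too.
\end{enumerate}

We recall domain-based policies in \S \ref{sec:review} and the
learning model in \S \ref{sec:model}. The main theorem is proved in \S
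\ref{sec:elimination}. The Conservative Learner is treated in \S
\ref{sec:conservative}, on which that proof does not depend. Earlier
work is discussed in \S \ref{sec:related}, and open questions in \S
\ref{sec:conclusion}.

\section{Domain-Based Policies: Background}
\label{sec:review}

The notions in this section are due to Zhang and Fong \cite{DBPM,ZF}.

\paragraph{Digraphs and Policies.}
Fix a set $\Sigma$ of $k$ access rights. A \Dfn{digraph} $G$ has
vertices $V(G)$ and edges
$E(G)\subseteq V(G)\times\Sigma\times V(G)$. We write $G(x,a,y)=1$ if
the request $(x,a,y)$ is an edge, and $G(x,a,y)=0$ otherwise. The
subgraph induced by $U$ is $G[U]$. A \Dfn{policy} for $G$ consists of
a digraph $H$ and a map $\pi:V(G)\to V(H)$. Its \Dfn{decision} on
$(x,a,y)$ is $H(\pi(x),a,\pi(y))$, and the request is an \Dfn{error}
if this differs from $G(x,a,y)$. A policy without errors
\Dfn{enforces} $G$, and $G$ is then \Dfn{strongly homomorphic} to $H$.

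\paragraph{Summaries.}
We call $H$ a \Dfn{summary} of a finite digraph $G$ if $G$ is strongly
homomorphic to $H$ but to no proper subgraph of $H$. A finite digraph
is \Dfn{irreducible} if it is isomorphic to each of its summaries.

\paragraph{Tests and Representatives.}
Let $U\subseteq V(G)$ be finite. The \Dfn{$U$-tests} are the following
functions of $v\in V(G)$, for $a\in\Sigma$ and $z\in U$:
\begin{align*}
  \mathit{to}(a,z)   &: v\mapsto G(v,a,z),\\
  \mathit{from}(z,a) &: v\mapsto G(z,a,v),\\
  \mathit{loop}(a)   &: v\mapsto G(v,a,v).
\end{align*}
Write $x\equiv_U y$ if $x$ and $y$ agree on every $U$-test. This
relation partitions $U$ into \Dfn{$U$-classes}.\footnote{These are the
  indistinguishability classes of $G[U]$ in \cite{DBPM,ZF}, whose
  definition amounts to agreement on the $\mathit{to}$ and
  $\mathit{from}$ tests. For $x,y\in U$, such agreement already gives
  $G(x,a,x)=G(y,a,x)=G(y,a,y)$.}  A \Dfn{set of representatives} for
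$U$ is a set $R\subseteq U$ with exactly one vertex in each $U$-class.

\begin{lemma}\label{lem:summary}
  Let $R$ be a set of representatives for $U$, let $H=G[R]$, and let
  $\pi:U\to R$ send each vertex to the representative of its class.
  Then $\pi$ is surjective, $(H,\pi)$ enforces $G[U]$, and $H$ is an
  irreducible summary of $G[U]$.
\end{lemma}
\begin{proof}
  The map $\pi$ fixes $R$, so it is surjective. For $x,y\in U$, the
  tests $\mathit{to}(a,y)$ and $\mathit{from}(\pi(x),a)$ give
  \[
    G(x,a,y)=G(\pi(x),a,y)=G(\pi(x),a,\pi(y)),
  \]
  so $(H,\pi)$ enforces $G[U]$.

  If any policy $(K,\varphi)$ enforces $G[U]$, then the outcome of a
  given $U$-test on $x\in U$ depends only on $\varphi(x)$. Thus
  \begin{equation}\label{eq:fibres}
    \varphi(x)=\varphi(y)\quad\text{implies}\quad x\equiv_U y.
  \end{equation}
  Hence $\varphi$ is injective on $R$, and $K$ contains the isomorphic
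  copy $K[\varphi(R)]$ of $H$. No proper subgraph of the finite
  digraph $H$ contains such a copy, so $H$ is a summary of $G[U]$.
  Finally, let $K$ be a summary of $H$. By composition $G[U]$ is
  strongly homomorphic to $K$. So $K$ contains a copy of $H$, and by
  minimality equals it.
\end{proof}

\section{The Active Learning Model}
\label{sec:model}

We use the protocol of \cite[\S 3]{ZF}. A truthful teacher holds a
countably infinite digraph $G$, of which the learner initially knows
nothing. Three queries are available.
\begin{enumerate}
\item The \textbf{next vertex query} $\textsc{NVQ}()$ reveals a new
  vertex of the teacher's choosing. The $i$th such query opens
  \Dfn{round} $i$. We write $U_i$ for the set of the first $i$
  revealed vertices, and $m_i$ for the number of $U_i$-classes.
\item The \textbf{connection query} $\textsc{CNQ}(x,a,y)$, for
  revealed $x$ and $y$, returns $G(x,a,y)$. It stands for one
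  deliberation.
\item The \textbf{hypothesis testing query} $\textsc{HTQ}(H,\pi)$, in
  round $i$, submits a policy for $G[U_i]$ with $H$ finite, and returns
  the set of all its errors.
\end{enumerate}

\begin{definition}
  A learner is \Dfn{successful} if both of the following hold.
  \begin{description}
  \item[SC-1.] Each submitted policy $(H,\pi)$ has $H$ irreducible and
    $\pi$ surjective.
  \item[SC-2.] Each round contains an \textsc{HTQ} that returns no
    errors.
  \end{description}
\end{definition}

The \Dfn{administration cost} is the number of \textsc{CNQ}s. Errors
are summed over all \textsc{HTQ}s. The computation between two queries
must take time polynomial in the number of revealed vertices.

\section{Elimination Learner}
\label{sec:elimination}

Algorithm \ref{algo:elim} presents the \Dfn{Elimination Learner}. It
summarizes the part of $G$ that it knows, narrows the representatives
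down to a single guess for the next vertex, and reads the enlarged
digraph off the errors of that guess. The new vertex $u$ joins the
variable $U$ only on line \ref{line:recover}, and $\pi[u\mapsto w]$ is
the extension of $\pi$ that sends $u$ to $w$. The results below hold
however the choices on lines \ref{line:summarize} and
\ref{line:choose} are made.

\begin{algorithm}[t]
  \caption{The Elimination Learner.\label{algo:elim}}
  $U=\{\textsc{NVQ}()\}$; obtain $G[U]$ by $k$
  \textsc{CNQ}s\label{line:init}\;
  \While{true}{
    choose a set $R$ of representatives for $U$, and let $(H,\pi)$ be
    as in Lemma \ref{lem:summary}\label{line:summarize}\;
    $\textsc{HTQ}(H,\pi)$\label{line:close}\;
    $u=\textsc{NVQ}()$; $C=R$\;
    \While{$|C|>1$}{
      choose a $U$-test $t$ that is not constant on
      $C$\label{line:choose}\;
      obtain $t(u)$ by one \textsc{CNQ};
      $C=\{r\in C\mid t(r)=t(u)\}$\label{line:eliminate}\;
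    }
    $\pi'=\pi[u\mapsto w]$, where $C=\{w\}$\;
    $\Err=\textsc{HTQ}(H,\pi')$\label{line:guess}\;
    $U=U\cup\{u\}$; obtain $G[U]$ from the decisions of $(H,\pi')$ by
    reversing those in $\Err$\label{line:recover}\;
  }
\end{algorithm}

\subsection{Success}

\begin{theorem}\label{thm:success}
  The Elimination Learner is successful, and spends polynomial time
  between queries.
\end{theorem}
\begin{proof}
  By lines \ref{line:init} and \ref{line:recover}, the learner knows
  $G[U]$ whenever it reaches line \ref{line:summarize}. It can
  therefore tabulate the $k(2|U|+1)$ tests on $U$, and make its
  choices, in polynomial time and without queries. The test on line
  \ref{line:choose} exists because distinct representatives lie in
  distinct $U$-classes. Both of its outcomes occur in $C$, so line
  \ref{line:eliminate} shrinks $C$ without emptying it. The inner loop
  thus ends with one candidate.

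  By Lemma \ref{lem:summary}, $H$ is irreducible, and $\pi$ and hence
  $\pi'$ are surjective. This is \textbf{SC-1}. By the same lemma,
  line \ref{line:close} returns no errors. This is \textbf{SC-2}.
\end{proof}

\subsection{Administration Cost and Errors}

\begin{theorem}\label{thm:cost}
  In the first $n$ rounds, the Elimination Learner issues at most
  $k+(n-1)(m-1)$ \textsc{CNQ}s, where $m=m_n$.
\end{theorem}
\begin{proof}
  Every $U_{i-1}$-test is a $U_i$-test, so representatives for
  $U_{i-1}$ lie in distinct $U_i$-classes. Hence
  $1=m_1\le\dots\le m_n=m$. Round $1$ costs $k$ queries. Each later
  round starts with at most $m$ candidates and loses at least one per
  \textsc{CNQ}, so it costs at most $m-1$.
\end{proof}

\begin{theorem}\label{thm:errors}
  In the first $n$ rounds, the Elimination Learner commits at most
  $k(2n-m+1)(m-1)$ errors, where $m=m_n$.
\end{theorem}
\begin{proof}
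  Only line \ref{line:guess} can return errors. Consider it in round
  $i\ge2$.

  Suppose $m_i=m_{i-1}$. The members of $R$ lie in distinct
  $U_i$-classes, so $R$ is also a set of representatives for $U_i$.
  Let $\sigma:U_i\to R$ be the corresponding map. Each $x\in U_i$
  agrees with $\sigma(x)$ on all $U_i$-tests, hence on all
  $U_{i-1}$-tests. For $x\ne u$ this means $\sigma(x)=\pi(x)$. For
  $x=u$ it means that $\sigma(u)$ is never eliminated, so
  $\sigma(u)=w$. Thus $\pi'=\sigma$, and by Lemma \ref{lem:summary}
  there are no errors.

  Errors therefore occur only when $m_i>m_{i-1}$, which happens in at
  most $m-1$ rounds. Since $\pi'$ extends $\pi$, the requests within
  $U_{i-1}$ are always decided correctly. Round $i$ thus has at most
  $ki^2-k(i-1)^2$ errors. This bound increases with $i$, so the total
  is at most its sum over the last $m-1$ rounds, namely
  \[
    kn^2-k(n-m+1)^2=k(2n-m+1)(m-1).\qedhere
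  \]
\end{proof}

This completes the proof of the main theorem.

\section{Conservative Learner Revisited}
\label{sec:conservative}

Zhang and Fong state their guarantees for one particular learner. We
now show that this learner needs a small correction, after which \S
\ref{sec:elimination} applies to it.

\subsection{Decision Trees and Their Revision}

We first restate Algorithms 2--5 of \cite{ZF}. Besides a policy
$(H,\pi)$, the Conservative Learner keeps a binary tree whose inner
nodes carry tests and whose leaves are labelled by vertices. A vertex
\Dfn{walks} from the root to a leaf by following its test outcomes.
Round $1$ is the same as ours, and creates one leaf, labelled by the
first vertex.

In a later round $i$, the learner walks the new vertex $u$ to a leaf,
at one \textsc{CNQ} per step. With $w$ the label of that leaf, it
submits $(H,\pi')$, where $\pi'=\pi[u\mapsto w]$. If the error set
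$\Err$ is empty, it adopts this policy and the round ends. Otherwise
it calls \textsc{Revise}. Call the set of vertices currently assigned
to the label of a leaf (initially by $\pi'$) the \Dfn{cell} of that
leaf. \textsc{Revise} visits every leaf, including those it creates,
and splits the cell $D$ by the first of these rules that applies for
some $a\in\Sigma$, if any does.
\begin{description}
\item[S-1.] Use $\mathit{to}(a,u)$ if $(x,a,u)\in\Err$ and
  $(y,a,u)\notin\Err$ for some $x,y\in D$.
\item[S-2.] Use $\mathit{from}(u,a)$ if $(u,a,x)\in\Err$ and
  $(u,a,y)\notin\Err$ for some $x,y\in D$.
\item[S-3.] Use $\mathit{loop}(a)$ if $u\in D$, $(u,a,u)\in\Err$ and
  $(y,a,y)\notin\Err$ for some $y\in D$.
\end{description}
A split turns the leaf into an inner node carrying the test. It
divides $D$ between two new leaves by outcome, computed from $H$,
$\pi'$ and $\Err$, and labels each new leaf with a member of its cell.
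At the end the learner lets $\pi$ be the resulting assignment, lets
$H$ be the subgraph of $G$ induced by the labels, submits $(H,\pi)$,
and moves to the next round.

\subsection{A Missing Case}

\begin{proposition}\label{prop:counterexample}
  With rules \textbf{S-1} to \textbf{S-3} alone, the Conservative
  Learner is not successful.
\end{proposition}
\begin{proof}
  Let $\Sigma=\{a\}$. Let $G$ have vertices $1,2,3,\dots$, revealed in
  that order, and just the two edges $(2,a,2)$ and $(2,a,3)$.

  Round $2$ has the single error $(2,a,2)$, and \textbf{S-1} separates
  $1$ from $2$ by the test $\mathit{to}(a,2)$. In round $3$, this test
  sends vertex $3$ to the leaf labelled $1$. The cells are $\{1,3\}$
  and $\{2\}$, and $\Err=\{(2,a,3)\}$. Rule \textbf{S-1} needs $x=2$,
  but $2$ is alone in its cell. Rules \textbf{S-2} and \textbf{S-3}
  need an error that begins with $3$, and there is none. Nothing is
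  split, the same policy is submitted again, and the same error is
  returned. Round $3$ violates \textbf{SC-2}.
\end{proof}

The gap in \cite{ZF} is in the proof of Lemma 5.4, in Case 2 of the
preservation of REV-3. That case assumes that a difference between $u$
and another member of its cell must appear in the edges among those
two vertices. Above, $1$ and $3$ differ only in their edges from $2$.

\subsection{The Corrected Learner}

It suffices to append one rule, which like the others needs no
\textsc{CNQ}.
\begin{description}
\item[S-4.] Use any $U_i$-test that is not constant on $D$, if there
  is one.
\end{description}

\begin{theorem}
  With rule \textbf{S-4} added, Theorems \ref{thm:success},
  \ref{thm:cost} and \ref{thm:errors} hold for the Conservative
  Learner.
\end{theorem}
\begin{proof}
  Every split has two non-empty parts. For \textbf{S-4} this is
  immediate. In the other rules, $\pi'$ is constant on $D$, so the two
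  named requests receive the same decision. Exactly one is an error,
  so exactly one is an edge. Thus \textsc{Revise} makes fewer than $i$
  splits in round $i$, and takes polynomial time. Both the insertion
  of $u$ and each split preserve the property that every cell contains
  the label of its leaf and consists of the revealed vertices that
  walk to that leaf.

  At the end of round $i$ the cells are the $U_i$-classes. Indeed,
  vertices in different cells disagree on the test at which their
  walks part. Vertices in the same cell are equivalent, by
  \eqref{eq:fibres} if the round had no errors, and otherwise because
  \textbf{S-4} applies to no remaining leaf. So the labels form a set
  of representatives, and $(H,\pi)$ is a possible result of line
  \ref{line:summarize}.

  During the walk of the next vertex, let $C$ be the set of labels
  below the current node. Each label walks to its own leaf. Hence the
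  test at an inner node is not constant on $C$, and one step of the
  walk performs lines \ref{line:choose}--\ref{line:eliminate}. The
  learner therefore issues the queries of a run of Algorithm
  \ref{algo:elim}, except that it does not resubmit on line
  \ref{line:close} a policy just found error-free on line
  \ref{line:guess}. This omission affects neither success nor the two
  counts.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Policy Administration}

The closest work is that of Zhang and Fong \cite{ZF}, and we know of
no other proof of their theorem. The model, the bounds, the three
kinds of test, and the idea of guessing an existing domain are theirs.
So are the recovery of edges from errors (their \textsc{Edg}), the
persistence of distinctions as vertices arrive (their Proposition
5.2), and the closing sum in Theorem \ref{thm:errors}. Summarizing
afresh in each round is what their baseline Tireless Learner does,
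after paying for every entry of the matrix. Lemma \ref{lem:summary}
reproves the part of \cite[\S 2]{DBPM} that is needed here.

What we add is the observation that the baseline's method of revision
can be kept while elimination takes over the classification. This
removes the tree, its revision procedure and their invariants. The
counting step in Theorem \ref{thm:errors} also replaces their analysis
of when classes split (their Proposition 5.3).

\subsection{Active Learning}

Elimination is a standard device. It identifies one of $m$ known
concepts with at most $m-1$ membership queries; see Angluin's survey
\cite{Angluin2001} for this setting, and Goldman and Kearns \cite{GK}
for the analogous bound on teaching. In automata learning, which goes
back to Angluin's $L^*$ \cite{Angluin1987}, Kearns and Vazirani
\cite{KV} use the classification trees that inspired the Conservative
Learner. The $L^{\#}$ algorithm of Vaandrager \emph{et al.}
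\cite{Lsharp} does without such trees, and its rule (R3) queries a
witness that separates two remaining candidates. Our inner loop is the
same step, applied to vertices.

Reyzin and Srivastava \cite{RS} learn the components of a graph by
comparing each new vertex with one representative per known component,
and Liu and Mukherjee \cite{LM} prove a matching lower bound. Their
oracle says directly whether two vertices belong together, whereas a
\textsc{CNQ} reveals one edge.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The cost advantage of protection domains rests on three facts. The
errors of a policy reveal the current matrix. One deliberation rules
out at least one candidate domain. The surviving candidate is right
unless the number of domains grows.

Two questions remain. First, line \ref{line:choose} allows any
separating test, and one may ask how much a careful choice saves on
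realistic policies. Second, both our learner and the original depend
on receiving \emph{all} errors of a policy. It would be useful to know
what bounds are possible when only some errors are reported.

\end{document}
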